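# Exact Fault Compensation for Fully Actuated Systems with Unknown Fault Matrices: A Sharp Rank Condition for Generic Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies fully actuated systems with $r$ inputs and $p$ sensors, in which an arbitrary locally bounded $q$-dimensional fault enters the actuators and the sensors through constant but unknown matrices. The nonlinearity is known, time-invariant and globally Lipschitz, the sensor fault matrix has full column rank, and there is no noise. Controllers are causal and Lipschitz over short times. First, for any open set of fault matrices, we give a rank condition that is necessary and sufficient for driving the state to zero when the nonlinearity is generic and analytic. Then, we show that this is never possible for a linear plant, however small the open set and however many the sensors. Finally, we determine the dimension thresholds. Some plant tolerates an open set of fault matrices if and only if $p\ge 2q+1$ and $r\ge q$. Some plant tolerates all of them if and only if $p\ge 2q+1$ and $r\ge q+1$.

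## 1 Introduction

A single physical cause, such as supply ripple or thermal drift, often disturbs both the actuators and the sensors of a machine. If the coefficients through which it acts are known, it can be reconstructed and cancelled under suitable structural conditions. In practice these coefficients come from calibration and are never exact.

The fully actuated system (FAS) approach of Duan [2] is well suited to such cancellation, because the input can remove the nonlinearity and assign a linear closed loop. Ren, Duan, Li and Kong [1] consider a mixed-order FAS in which one signal $d$ enters the actuators through a matrix $D_1$ and the sensors through a matrix $D_2$. Their observer-based design aims at exact convergence without a model of $d$ or a bound on it. Both its observer and its controller use the exact values of $D_1$ and $D_2$. We call this pair the *signature* of the fault.

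A known signature is also the usual starting point for unknown input observers [3] and integrated fault-tolerant control [4]. Patton and Chen [5] select an approximate distribution matrix for robust diagnosis. In secure estimation [6] the attacked sensors are unknown, but there are only finitely many candidate attack subspaces. The closest negative result is that of Francis and Wonham [7]: structurally stable linear regulation requires the regulated variable to be readable from the measurement. Readability fails when the fault can leak into every sensor.

This raises a question that, to our knowledge, has not been studied: *can an arbitrary fault be compensated exactly when its signature is unknown?* The readability theorem suggests that it cannot. We show that the nonlinearity of the plant can supply the missing calibration. Under the assumptions of Section 2, the contributions are as follows.

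1. For every open set of signatures, a rank condition on the sensors is necessary and sufficient for exact compensation with a generic analytic nonlinearity. The controller is the FAS law of [1], with a new observer and an arbitrarily small decaying probe. No excitation is required of the fault.
2. No linear plant tolerates an open set of signatures. For nonlinear plants the sharp thresholds are $2q+1$ sensors and $q$ inputs. With one more input, suitable plants need no knowledge of the signature at all.
3. For one input, one fault and an analytic nonlinearity $\phi$ of the position, genericity is replaced by an explicit test. Under the rank condition, compensation is possible exactly when $\phi'$ is not periodic.

Several tools are borrowed. Counting jets, and passing from measurable to analytic inputs, follow the observability theory of Gauthier and Kupka [8]; see also Sontag [9]. Keeping a hypothesis until the data refute it is the principle of unfalsified control [10]. Finitely many parameter updates without persistent excitation were obtained in [11] for linearly parameterized state feedback. The faults in our impossibility proofs are related to zero-dynamics attacks [12]. The sensors of Section 4.1 are a Wronskian analogue of Gabidulin's rank-metric codes [13].

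Section 2 formulates the problem. Section 3 constructs the observer and the controller and proves the converse results. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

For a subspace $V\subset\mathbb R^p$, $\Pi_V$ is the orthogonal projector onto $V^\perp$. The symbol $\dagger$ denotes the pseudoinverse and $\operatorname{Lip}$ the Lipschitz constant. The normal rank of a rational matrix in $\lambda$ is its rank over $\mathbb R(\lambda)$. Analytic means real analytic.

Let the scalar coordinates $x_1,\dots,x_r$ have orders $m_1,\dots,m_r\ge1$. Put $s=\sum_i m_i$ and $X=x_i^{(0\sim m_i-1)}|_{i=1\sim r}\in\mathbb R^s$. The integrator chains are written as
$$\dot X=\Phi X+M\,x_i^{(m_i)}|_{i=1\sim r}.$$
Define
$$\Lambda(\lambda)=\operatorname{blockdiag}\big([1\ \ \lambda\ \cdots\ \lambda^{m_i-1}]^{\mathrm T}\big).$$
Then $(\lambda I-\Phi)^{-1}M=\Lambda(\lambda)\operatorname{diag}(\lambda^{-m_i})$.

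A *trajectory* is a locally Lipschitz curve $E$ satisfying $\dot E=\Phi E+M\omega$ almost everywhere (a.e.) for some input $\omega$.

### 2.2 System description and problem formulation

Consider the mixed-order FAS
$$\dot X=\Phi X+M\big(f(X)+B(y,t)u+D_1d\big),\qquad y=CX+D_2d. \tag{1}$$
Here $u\in\mathbb R^r$, $y\in\mathbb R^p$, and $d$ is any measurable, locally bounded signal in $\mathbb R^q$, with $1\le q\le p$. Write $D=[D_1^{\mathrm T}\ D_2^{\mathrm T}]^{\mathrm T}$, and let $\Theta_*$ be the set of all $D$ with $\operatorname{rank}D_2=q$.

**Assumption 1.** The data $f$, $B$ and $C$ are known, $f$ is globally Lipschitz, and $B$ is invertible. We therefore regard $v=B(y,t)u$ as the control.

**Assumption 2.** The signature $D$ is constant and unknown. It belongs to a known nonempty open set $\Theta\subset\Theta_*$.

**Remark 1.** This is the model of [1] with time-invariant $f$ and constant $D_1$, and with no rank condition on $D_1$. A small ball $\Theta$ describes a calibration error. The choice $\Theta=\Theta_*$ describes complete ignorance.

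A *controller* is a causal map $y\mapsto v$ between locally bounded measurable signals that is Lipschitz over short times, in the following sense. For each bounded past $y|_{[0,T)}$ and each $R>0$, there is $\tau>0$ such that the map is Lipschitz in $L^\infty(T,T+\tau)$ on the continuations bounded by $R$. This allows feedthrough, unlimited memory, and arbitrary logic at sampling instants. By the contraction principle, the closed loop has a unique maximal solution.

A controller is a *compensator for $\Theta$* if, for all $D\in\Theta$, all $X(0)$ and all $d$, the solution exists on $[0,\infty)$ and $X(t)\to0$.

For a subspace $V\subset\mathbb R^p$, define
$$\rho(V)=\text{normal rank of }\Pi_VC\Lambda(\lambda).$$
This counts the coordinates that remain visible when the sensor directions in $V$ are discarded. It does not increase when $V$ grows.

**Condition (R).** A signature $D$, with $V_0=\operatorname{im}D_2$, satisfies (R) if both of the following hold.

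- **(R1)** $\dim V+\rho(V)\ge 2q+1$ for every subspace $V\supsetneq V_0$.
- **(R2)** Either $\rho(V_0)\ge q+1$, or $\Pi_{V_0}C\Lambda(\lambda)$ has rank $r$ whenever $\operatorname{Re}\lambda\ge0$.

To compare two motions $X$ and $X+E$, where $E$ is a trajectory with input $\omega$, define their *mismatch*
$$g=(\omega-\Delta f,\ -CE)\in\mathbb R^r\times\mathbb R^p,\qquad \Delta f=f(X+E)-f(X).$$
Suppose that $X$ solves (1) with $(D,d)$. Subtraction shows that $X+E$ solves (1) with $(D',d')$, for the same $v$ and $y$, if and only if
$$g=D'd'-Dd. \tag{2}$$

Every subspace of $\mathbb R^r\times\mathbb R^p$ has the form
$$U(V,W,\Gamma)=\{(\Gamma\eta+w,\ \eta):\ \eta\in V,\ w\in W\},$$
with subspaces $V\subset\mathbb R^p$, $W\subset\mathbb R^r$ and a matrix $\Gamma\in\mathbb R^{r\times p}$. Its dimension is $\dim V+\dim W$. The inclusion $g\in U(V,W,\Gamma)$ means
$$CE\in V,\qquad \omega-\Delta f+\Gamma CE\in W. \tag{3}$$

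Three lemmas will be needed.

**Lemma 1.** Let $\mathcal N_V$ be the largest subspace of $\ker\Pi_VC$ with $\Phi\mathcal N_V\subset\mathcal N_V+\operatorname{im}M$. Choose $F$ so that $A=\Phi+MF$ leaves $\mathcal N_V$ invariant, and put $\mathcal G_V=\{w:Mw\in\mathcal N_V\}$.

1. A trajectory satisfies $CE\in V$ on an interval if and only if it stays in $\mathcal N_V$. This holds if and only if it starts in $\mathcal N_V$ and $\omega-FE\in\mathcal G_V$ a.e.
2. $\dim\mathcal G_V=r-\rho(V)$.
3. If $\rho(V)=r$, the eigenvalues of $A|_{\mathcal N_V}$ are the numbers $\lambda$ at which $\operatorname{rank}\Pi_VC\Lambda(\lambda)<r$.

*Proof.* The existence of $F$ and part 1 are standard facts about controlled invariant subspaces [14, Chapter 4].

Feedback preserves normal rank, so $\Xi(\lambda)=\Pi_VC(\lambda I-A)^{-1}M$ has normal rank $\rho(V)$. It vanishes on $\mathcal G_V$. Conversely, a strictly proper vector in $\ker\Xi$ is the Laplace transform of an input $w$ that keeps $CE\in V$ in $\dot E=AE+Mw$, $E(0)=0$. By part 1, $w$ takes values in $\mathcal G_V$. Hence $\mathcal G_V$ spans $\ker\Xi$ over $\mathbb R(\lambda)$, which gives part 2.

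If $\rho(V)=r$, the trajectories with $CE\in V$ are therefore the solutions of $\dot E=AE$ in $\mathcal N_V$. The complex exponential trajectories are $e^{\lambda t}\Lambda(\lambda)a$, and part 3 follows. ∎

**Lemma 2.** Let $J_1,J_2,\dots$ be analytic on an open subset of $\mathbb R^n$ that contains a compact set $H$. Then the sets $H\cap\{J_1=\dots=J_k=0\}$ are eventually constant.

*Proof.* By Frisch's theorem [15], the ring of germs of analytic functions along a closed cube is Noetherian. On such a cube, the ideal generated by all the $J_k$ is thus generated by finitely many of them. Cover $H$ by finitely many cubes in the domain. ∎

**Lemma 3.** Let $\mathcal F$ be an analytic vector field on $\mathbb R^n$, $\mathcal L$ a subspace, and $\mathcal M_0$ an embedded analytic submanifold. If
$$\dot Z\in\mathcal F(Z)+\mathcal L$$
has a Lipschitz solution in $\mathcal M_0$ on some nontrivial interval, then it has an analytic solution in $\mathcal M_0$ on some nontrivial interval.

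*Proof.* Among the embedded analytic submanifolds of $\mathcal M_0$ that contain $Z(I)$ for some nontrivial subinterval $I$, choose one, $\mathcal M$, of least dimension. After shrinking $I$, we may assume that $\mathcal M$ is a connected coordinate chart.

We claim that an analytic function on $\mathcal M$ that vanishes on $Z(I)$ vanishes identically. Otherwise, take a partial derivative of least order that is not identically zero on $Z(I)$. Some derivative $\psi$ of one order less then vanishes on $Z(I)$ and has a nonzero differential at a point of $Z(I)$. Near that point, $\{\psi=0\}$ is a submanifold of smaller dimension containing a subarc. This contradicts minimality.

Let the columns of $S(z)$ be the coordinate vector fields of $\mathcal M$ together with a basis of $\mathcal L$. Let $k$ be the maximal rank of $S$ on $\mathcal M$. For a.e. $t\in I$, $\dot Z$ is tangent to $\mathcal M$, so $\mathcal F(Z)\in\operatorname{im}S(Z)$. All minors of order $k+1$ of $[S\ \ \mathcal F]$ thus vanish on $Z(I)$, and hence on $\mathcal M$.

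Near a point where $S$ has rank $k$, Cramer's rule now writes $\mathcal F$ as the sum of an analytic tangent field and an $\mathcal L$-valued field. An integral curve of the tangent field is the required solution. ∎

## 3 Active fault compensation with an unknown signature

### 3.1 Nonlinear observer design

A *hypothesis* is a pair $h=(\hat D,\hat X_0)\in\Theta\times\mathbb R^s$. Given the signals $v$ and $y$, it produces the estimates
$$\dot X_h=\Phi X_h+M\big(f(X_h)+v+\hat D_1d_h\big),\qquad d_h=\hat D_2^\dagger(y-CX_h),\qquad X_h(0)=\hat X_0, \tag{4}$$
and the residuals
$$J_k(h)=\int_0^k\|y-CX_h-\hat D_2d_h\|^2\,dt .$$

Fix nonempty compact sets $H_1\subset H_2\subset\cdots$ whose union is $\Theta\times\mathbb R^s$, and start from any $h\in H_1$. At each integer time $k\ge1$, apply the following rule.

- If $J_k(h)=0$, or if $J_k$ has no zero, keep $h$.
- Otherwise, find the first $H_n$ that contains a zero of $J_k$, and replace $h$ by the lexicographically least zero in $H_n$.

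On $[k,k+1)$, the observer outputs $\hat X=X_h$ and $\hat d=d_h$ for the current $h$.

**Theorem 1.** Let $f$ be analytic, and let $X$ solve (1) on $[0,\infty)$ with locally bounded $v$ and $d$. Then the hypothesis is replaced only finitely often. Let $\hat D$ be the final signature. After the last replacement, the mismatch of $\hat X$ and $X=\hat X+E$ satisfies (3) a.e. for some constant $V,W,\Gamma$ with
$$V\supset\operatorname{im}D_2,\qquad \dim V+\dim W\le 2q. \tag{5}$$

*Proof.* The solutions of (4) are global because $f$ is Lipschitz. The analytic implicit function theorem, applied to the integral form of (4) in $C([0,k];\mathbb R^s)$, shows that $X_h$ is analytic in $h$. No regularity of $v$ or $y$ in time is needed for this. Hence each $J_k$ is analytic.

The true pair $(D,X(0))$ is a zero of every $J_k$ and lies in some $H_n$. Every selected hypothesis therefore lies in this same $H_n$. The sets $Z_k=H_n\cap\{J_k=0\}$ decrease with $k$. A replacement at time $k$ exhibits a point of $Z_{k-1}\setminus Z_k$, so Lemma 2 allows only finitely many replacements.

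The final hypothesis is a zero of every $J_k$. Thus $\hat X$ solves (1) with $(\hat D,\hat d)$ and the same $v$ and $y$. By (2), $g=Dd-\hat D\hat d$ lies in $\operatorname{im}D+\operatorname{im}\hat D$. Writing this subspace as $U(V,W,\Gamma)$ gives (3) and (5). ∎

### 3.2 Observer-based control for generic nonlinearities

Choose $K$ so that $\Phi-MK$ is Hurwitz. We add a locally bounded probe $\pi(t)$ to the control law of [1]:
$$u=-B^{-1}(y,t)\big(K\hat X+f(\hat X)+\hat D_1\hat d-\pi\big). \tag{6}$$
Substitution in (4) shows that, between replacements,
$$\dot{\hat X}=(\Phi-MK)\hat X+M\pi. \tag{7}$$

On $[k,k+1)$, the control $v$ is therefore the sum of $-\hat D_1\hat D_2^\dagger y(t)$ and a bounded function fixed at time $k$. So (6) is a controller in the sense of Section 2, and the closed-loop solutions are global.

Full actuation enters through (7). Whatever the fault does, the estimate moves along a curve chosen by the designer. We now take
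$$\pi(t)=e^{-\mu t}\pi_0,\qquad \mu>0,\quad \pi_0\ne0, \tag{8}$$
and show that such a curve generically admits no second explanation.

Put $N=2s+r+3rs+2r^2+2$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^s\to\mathbb R^r$ of degree less than $2N$. For an analytic, globally Lipschitz $f_0$, define
$$f_P(X)=f_0(X)+e^{-\|X\|^2}P(X),\qquad P\in\mathcal P.$$
Each $f_P$ is analytic and globally Lipschitz, and $\operatorname{Lip}(f_P-f_0)\to0$ as $P\to0$.

**Lemma 4.** There is a Lebesgue null set in $\mathcal P$, depending only on $f_0$ and the orders $m_i$, outside which $f=f_P$ has the following property. Let $\hat X$ solve (7)–(8) on an interval. If the mismatch of $\hat X$ and $\hat X+E$ satisfies (3) a.e., with $\dim W<\rho(V)$, then $E\equiv0$.

*Proof.* We first reduce to analytic solutions and then count their Taylor coefficients.

Suppose that $E\not\equiv0$. The analytic curve $\hat X$ is not constant, because $\pi$ is not. So $E\ne0$ and $\dot{\hat X}\ne0$ on some subinterval. There, $Z=(\hat X,\pi,E)$ satisfies (7), $\dot\pi=-\mu\pi$, and
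$$\dot E\in\Phi E+M(\Delta f-\Gamma CE)+MW .$$
It also lies in the manifold
$$\mathcal M_0=\{E\in\mathcal N_V\setminus\{0\},\ \ (\Phi-MK)\hat X+M\pi\ne0\}.$$
By Lemma 3, we may replace $Z$ by an analytic solution in $\mathcal M_0$, defined near $t=0$.

Put $n_1=r-\rho(V)$ and $n_2=r-\dim W$, so that $0\le n_1<n_2\le r$. Choose $G\in\mathbb R^{r\times n_1}$ with image $\mathcal G_V$ and $Q\in\mathbb R^{n_2\times r}$ with kernel $W$, and put $F'=\Gamma C$. By Lemma 1 and (3), there is an analytic $w(t)\in\mathbb R^{n_1}$ such that
$$\dot E=\Phi E+M(FE+Gw), \tag{9}$$
$$Q\big((F+F')E+Gw-f_P(\hat X+E)+f_P(\hat X)\big)=0. \tag{10}$$

Now fix $n_1<n_2$ and regard
$$\vartheta=\big(\hat X(0),E(0),\pi(0),\mu,K,F,F',G,Q,\ w(0),\dots,w^{(N-1)}(0)\big)$$
as a free variable. It ranges over the open set $\Omega$ on which $E(0)\ne0$, $\dot{\hat X}(0)\ne0$ and $\operatorname{rank}Q=n_2$. By the choice of $N$,
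$$\dim\Omega\le N-1+n_1N<n_2N. \tag{11}$$

Let $\Psi(\vartheta,P)\in\mathbb R^{n_2N}$ consist of the first $N$ Taylor coefficients of the left side of (10), computed from (7), $\dot\pi=-\mu\pi$ and (9). These three equations do not contain $P$. Hence $\Psi$ is analytic, and it is affine in $P$.

We claim that its linear part in $P$ is onto. Let $\theta(t)$ be any polynomial curve in $\mathbb R^{n_2}$. Since $\dot{\hat X}(0)\ne0$, there is an analytic function $\tau$ near $\hat X(0)$ with $\tau(\hat X(t))=t$. Since $E(0)\ne0$, there is an affine function $\ell$ equal to $1$ at $\hat X(0)$ and to $0$ at $\hat X(0)+E(0)$. Let $P_1$ be the Taylor polynomial of degree $N-1$, at $\hat X(0)$, of
$$e^{\|X\|^2}\ell(X)^{-N}Q^\dagger\theta(\tau(X)).$$
Then $P=\ell^NP_1$ belongs to $\mathcal P$. The function $e^{-\|X\|^2}P(X)$ equals $Q^\dagger\theta(t)+O(t^N)$ along $\hat X$, and it is $O(t^N)$ along $\hat X+E$. Its contribution to (10) is therefore $\theta(t)+O(t^N)$, which proves the claim.

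Thus $\Psi$ is a submersion. By (11), $\Psi^{-1}(0)$ is empty or a manifold of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ is a null set. The union of these projections over the finitely many pairs $(n_1,n_2)$ contains every $P$ for which the property fails. ∎

**Theorem 2.** Let (R) hold at every $D\in\Theta$, and let $f=f_P$ with $P$ outside the null set of Lemma 4. Then, for every stabilizing $K$ and every probe (8), the controller (6) is a compensator for $\Theta$.

After finitely many replacements, $X$ and $Dd-\hat D\hat d$ decay exponentially. If $\rho(\operatorname{im}D_2)>q$, then $\hat X=X$ and $\hat D\hat d=Dd$ a.e. from the last replacement on.

*Proof.* Consider times after the last replacement, and take $V,W,\Gamma$ from Theorem 1. By (7), $\hat X$ decays exponentially.

If $\dim V+\rho(V)\ge2q+1$, then (5) gives $\dim W<\rho(V)$. Lemma 4 yields $E\equiv0$, and hence $g=Dd-\hat D\hat d=0$.

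Otherwise, (R1) forces $V=V_0$, so $\rho(V_0)\le q$ and the second alternative of (R2) holds. By Lemma 1, $\omega=FE$ and $A|_{\mathcal N_V}$ is Hurwitz. Thus $E$ decays exponentially, and so does $g$, since $\|g\|$ is bounded by a multiple of $\|E\|$.

In both cases, $X=\hat X+E$ decays exponentially. ∎

**Remark 2.** The signature itself need not be identified, and it cannot be when $d\equiv0$. The probe may be arbitrarily small and may decay at an arbitrarily large rate.

**Remark 3.** Theorem 2 is a solvability result for exact data. The observer stores the past and solves a nonconvex equation at each replacement. We claim neither robustness to noise nor a transient bound that is uniform in the fault.

### 3.3 Necessity of the rank condition and of nonlinearity

The converse results rest on faults that keep two different motions consistent with the same data forever.

**Lemma 5.** Let $D\in\Theta$, and let $U\supset\operatorname{im}D$ be a subspace with $\dim U\le2q$. Let $\omega(X,E)$ be globally Lipschitz, with $\|\omega\|\le c(1+\|E\|)$. Suppose that there is $E_0$ such that, for every continuous $X(\cdot)$, the solution of
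$$\dot E=\Phi E+M\omega(X,E),\qquad E(0)=E_0, \tag{12}$$
has $g(t)\in U$ for all $t$ and does not tend to zero. Then there is no compensator for $\Theta$.

*Proof.* Choose a matrix $\tilde D$ with $q$ columns such that $\operatorname{im}D+\operatorname{im}\tilde D=U$. For small $\varepsilon>0$, the signature $D'=D+\varepsilon\tilde D$ lies in $\Theta$, and $\operatorname{im}D+\operatorname{im}D'=U$. So there are matrices $L,L'$ with $g=D'L'g-DLg$ for all $g\in U$.

Suppose that a compensator exists. Connect it to (1) with signature $D$, adjoin (12), and set $d=Lg(X,E)$. The map $g$ is Lipschitz, so the contraction principle gives a unique maximal solution on some interval $[0,T)$.

If $T<\infty$, the growth bound on $\omega$ makes $E$, $\dot E$ and $d$ bounded on $[0,T)$. Extend $d$ by zero. The compensator has a global solution for this fault, and by uniqueness it agrees with $X$ on $[0,T)$. Hence $y$ is bounded on $[0,T)$ and $(X,E)$ has a limit at $T$. The solution can then be continued, a contradiction. So $T=\infty$.

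By (2), $X+E$ is a closed-loop solution for the signature $D'$ and the locally bounded fault $L'g$. Both $X$ and $X+E$ must tend to zero, which contradicts $E\not\to0$. ∎

**Lemma 6.** Use the notation of Lemma 1. Let $c$ be a row vector with $cA^jM\mathcal G_V\ne0$ for some $j\ge0$, and let $\gamma>0$. Then there are $b\in\mathcal G_V$ and $\kappa>0$ such that every solution of
$$\dot E=AE+M(\kappa\,b\,cE+\psi),\qquad E(0)=Mb,\qquad \psi(t)\in\mathcal G_V,\quad\|\psi\|\le\gamma\|E\|,$$
is unbounded.

*Proof.* Let $\nu\ge1$ be least with $cA^{\nu-1}M\mathcal G_V\ne0$, and choose $b\in\mathcal G_V$ with $cA^{\nu-1}Mb=1$. Put $\kappa=\sigma^\nu$ and
$$\zeta_j=\sigma^{\nu-j}cA^{j-1}E\quad(1\le j\le\nu),\qquad \eta=E-Mb\,\zeta_\nu .$$
With constants independent of $\sigma$,
$$\dot\zeta_j=\sigma\zeta_{j+1}\quad(j<\nu),\qquad \dot\zeta_\nu=\sigma\zeta_1+O(\|E\|),\qquad \dot\eta=O(\|E\|).$$
Since $E=\eta+Mb\,\zeta_\nu$, the vector $z=(\zeta,\eta)$ satisfies $\dot z=\sigma\Sigma z+O(\|z\|)$. Here $\Sigma$ is the direct sum of a cyclic shift and a zero matrix.

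The unit vector $n=\nu^{-1/2}(1,\dots,1;\,0)$ is fixed by $\Sigma$ and $\Sigma^{\mathrm T}$. On $n^\perp$ we have $z^{\mathrm T}\Sigma z\le\beta\|z\|^2$ for some $\beta\in[0,1)$. Write $z=\alpha n+z_\perp$ and $\Upsilon=\nu\alpha^2-\|z_\perp\|^2$. Then, for some $c_1$ independent of $\sigma$,
$$\dot\Upsilon\ge2\sigma\big(\nu\alpha^2-\beta\|z_\perp\|^2\big)-c_1\|z\|^2\ge\sigma(1+\beta)\Upsilon+\big(\sigma(1-\beta)-c_1\big)\|z\|^2 .$$
Initially $\zeta=(0,\dots,0,1)$ and $\eta=0$, so $\Upsilon(0)=1/\nu$. For $\sigma>c_1/(1-\beta)$, it follows that $\Upsilon\to\infty$. ∎

We now construct the maps $\omega$ for Lemma 5. Given $V$, choose a complement $W$ of $\mathcal G_V$ in $\mathbb R^r$, and let $R_V$ be the projection onto $\mathcal G_V$ along $W$. For any $\Gamma$, put
$$\omega=FE+R_V(\Delta f-FE-\Gamma CE). \tag{13}$$
This map has the regularity and growth required in Lemma 5. If $E_0\in\mathcal N_V$, then $E$ stays in $\mathcal N_V$, and
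$$\omega-\Delta f+\Gamma CE=-(I-R_V)(\Delta f-FE-\Gamma CE)\in W.$$
Therefore
$$g\in U(V,W,\Gamma),\qquad \dim U(V,W,\Gamma)=\dim V+\rho(V). \tag{14}$$

**Lemma 7.** Let $V_1\subset V$ and $\Gamma_0\in\mathbb R^{r\times p}$. Suppose that one of the following holds:

- (i) $\rho(V_1)>\rho(V)$;
- (ii) $C\Lambda(\lambda)a\in V\setminus V_1$ for some real $\lambda\ge0$ and $a\in\mathbb R^r$.

Then there are $E_0\in\mathcal N_V$ and a matrix $\Gamma$, equal to $\Gamma_0$ on $V_1$, such that the solution of (12)–(13) does not tend to zero for any continuous $X(\cdot)$.

*Proof.* Suppose first that $\Pi_{V_1}CA^jM\mathcal G_V\ne0$ for some $j$. Choose a row $\ell$ that annihilates $V_1$ and such that $c=\ell C$ satisfies the hypothesis of Lemma 6. With $\Gamma=\Gamma_0-\kappa b\ell$, formula (13) becomes
$$\omega=FE+\kappa\,b\,cE+\psi,\qquad \psi=R_V(\Delta f-FE-\Gamma_0CE).$$
Here $\|\psi\|\le\gamma\|E\|$, with $\gamma$ independent of $\kappa$, $b$ and $X$. Lemma 6 gives the conclusion.

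Otherwise, the $A$-invariant subspace $\sum_jA^jM\mathcal G_V$ lies in $\ker\Pi_{V_1}C$, and hence in $\mathcal N_{V_1}$. Then $\mathcal G_V\subset\mathcal G_{V_1}$, so (i) fails by Lemma 1 and (ii) holds.

Take $\Gamma=\Gamma_0$ and $E_0=\Lambda(\lambda)a$. The trajectory $e^{\lambda t}E_0$ lies in $\mathcal N_V$ by Lemma 1. Both this trajectory and $E$ solve $\dot E=AE+Mw$ from $E_0$, with inputs in $\mathcal G_V$. Such inputs do not affect $\Pi_{V_1}CE$. Thus $\Pi_{V_1}CE(t)=e^{\lambda t}\Pi_{V_1}CE_0\not\to0$. ∎

**Theorem 3.** Let $D\in\Theta$ and $V_0=\operatorname{im}D_2$.

- (a) If $f(X+\Lambda(0)a)-f(X)$ is independent of $X$ for some $a\ne0$, there is no compensator for $\Theta$. In particular, there is none when $f$ is affine.
- (b) If (R) fails at $D$, there is no compensator for any globally Lipschitz $f$, except possibly when (R1) holds at $D$, $\rho(V_0)=q<r$, and $\Theta\ne\Theta_*$.
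- (c) In that remaining case, there is a linear $f_0$ such that no compensator exists when $\operatorname{Lip}(f-f_0)\le1$.

*Proof.* (a) Take $\omega=0$ and $E_0=\Lambda(0)a$. Then $E$ and $g$ are constant. Apply Lemma 5 with $U=\operatorname{im}D+\mathbb Rg$.

(b) Put $\rho_0=\rho(V_0)$ and $\Gamma_0=D_1D_2^\dagger$. Note that $U(V,W,\Gamma)\supset\operatorname{im}D$ whenever $V\supset V_0$ and $\Gamma=\Gamma_0$ on $V_0$. The following five cases cover the assertion. In each one we verify the hypotheses of Lemma 5.

*Case 1: $\rho_0=0$.* The columns of $\Lambda(\lambda)$ span $\mathbb R^s$ as $\lambda$ varies, so $\operatorname{im}C\subset V_0$. Take $b\ne0$, any $E_0$, and $\omega=\Delta f-\Gamma_0CE+b$. Then $g\in\operatorname{im}D+\mathbb R(b,0)$. If $E\to0$, then $\dot E\to Mb\ne0$, which is impossible.

*Case 2: $0<\rho_0<q$.* Choose $\lambda\ge0$ and $a$ with $C\Lambda(\lambda)a\notin V_0$, and put $V=V_0+\mathbb R\,C\Lambda(\lambda)a$. Then $\dim V+\rho(V)\le q+1+\rho_0\le2q$. Use (14) and Lemma 7(ii) with $V_1=V_0$.

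*Case 3: $\rho_0\ge q$ and (R1) fails at some $V$.* Then $\rho(V)\le2q-\dim V<q\le\rho_0$. Use (14) and Lemma 7(i) with $V_1=V_0$.

*Case 4: $\rho_0=q=r$ and (R2) fails.* Take $V=V_0$ and $\Gamma=\Gamma_0$. Then (13) gives $\dot E=AE$, and the subspace in (14) has dimension $2q$. By Lemma 1, $A|_{\mathcal N_V}$ is not Hurwitz, so some $E_0\in\mathcal N_V$ gives $E\not\to0$.

*Case 5: $\rho_0=q<r$ and $\Theta=\Theta_*$.* Take $V_1=\{0\}$. If $\rho(\{0\})>q$, use Lemma 7(i) with $V=V_0$. If $\rho(\{0\})=q$, use Lemma 7(ii) with any $q$-dimensional $V$ that contains a nonzero vector $C\Lambda(\lambda)a$, $\lambda\ge0$. Either way, the subspace in (14) has dimension at most $2q$. It contains the graph of $\Gamma|_V$, which is the image of a signature in $\Theta_*$. Apply Lemma 5 to that signature.

(c) Take $V=V_0$ and $\Gamma=\Gamma_0$, so that the subspace in (14) has dimension $2q$. Since $\mathcal G_V\ne0$, there is a row $c$ with $cM\mathcal G_V\ne0$. Take $b$ and $\kappa$ from Lemma 6 with $\gamma=\|R_V\|(1+\|F+\Gamma_0C\|)$, and put $f_0(X)=\kappa\,b\,cX$. If $\operatorname{Lip}(f-f_0)\le1$, then (12)–(13), with $E_0=Mb$, has the form treated in Lemma 6. Lemma 5 applies. ∎

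Call $\Theta$ *generically compensable* if, for every analytic, globally Lipschitz $f_0$, a compensator exists for $f_P$ for almost every $P\in\mathcal P$.

**Corollary 1.** An open set $\Theta$ is generically compensable if and only if (R) holds at each of its points. For $\Theta=\Theta_*$, this is equivalent to
$$\min_{\dim V\ge q}\big(\dim V+\rho(V)\big)\ge2q+1. \tag{15}$$
If (15) fails, no globally Lipschitz $f$ admits a compensator for $\Theta_*$.

*Proof.* Sufficiency is Theorem 2. Necessity follows from Theorem 3(b) and (c), because $\operatorname{Lip}(f_P-f_0)\le1$ for all small $P$.

Clearly (15) implies (R) on $\Theta_*$. Conversely, suppose that (R) holds on $\Theta_*$ and (15) fails. By (R1), the minimizing $V$ has dimension $q$. By (R2), $r=\rho(V)\le q$. Choose $a\ne0$ and a signature with $C\Lambda(0)a\in\operatorname{im}D_2$. This signature violates both alternatives of (R2), a contradiction. The last assertion follows from Theorem 3(b). ∎

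### 3.4 An explicit test for single-input systems

Theorem 2 does not say whether a given nonlinearity is generic. For the following class, the question can be decided exactly. Constant functions count as periodic.

**Theorem 4.** Let $r=q=1$ and $f(X)=cX+\phi(x)$, where $c$ is a row vector and $\phi$ is analytic and globally Lipschitz. Let (R) hold on $\Theta$. Then a compensator for $\Theta$ exists if and only if $\phi'$ is not periodic.

*Proof.* If $\phi'$ has a period $a\ne0$, Theorem 3(a) applies.

Suppose that $\phi'$ is not periodic, and let $m$ be the order of the system. Choose a smooth $x_*$ that equals $2^{-j}$ on $[2j,2j+1]$ for $j\ge0$ and tends to zero together with its first $m$ derivatives. Put $X_*=x_*^{(0\sim m-1)}$, and use (6) with $\pi=x_*^{(m)}+KX_*$.

After the last replacement, (7) gives $\hat X=X_*+e^{(\Phi-MK)t}\xi$ for some $\xi$, so $\hat X\to0$. Write its first component as $\hat x=x_*+\eta$, where $\eta$ is analytic on $\mathbb R$.

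Take $V,W,\Gamma$ from Theorem 1. If $V=V_0$, then $E\to0$ by (R2) and Lemma 1, since $\rho(V_0)\le1=q$.

Otherwise $\dim V=2$ and $W=0$, and (R1) gives $\rho(V)=1$. Thus $\dot E=AE$, and $E$ extends analytically to $\mathbb R$. Let $E_1$ be its first component. For all large $j$, (3) gives
$$\phi\big(2^{-j}+\eta(t)+E_1(t)\big)-\phi\big(2^{-j}+\eta(t)\big)=(F+\Gamma C-c)E(t)$$
on $[2j,2j+1]$. Both sides are analytic in $t$, so the identity holds for all real $t$.

Fix $t$. The analytic function $z\mapsto\phi(z+E_1(t))-\phi(z)$ takes the same value at the points $2^{-j}+\eta(t)$, which accumulate. It is therefore constant. As $\phi'$ is not periodic, $E_1(t)=0$. The other components of $E$ are derivatives of $E_1$, so $E\equiv0$. In both cases $X\to0$. ∎

## 4 Illustrative examples

### 4.1 Minimal numbers of sensors and inputs

If $C\Lambda(\lambda)$ has normal rank $p$, then $\dim V+\rho(V)=p$ for every $V$. Hence measuring any $2q+1$ of the positions $x_i$ gives (15), whatever the size of the plant. This requires $r\ge2q+1$. Sensors that mix derivatives allow fewer inputs.

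**Corollary 2.** Fix $p\ge q\ge1$ and $r\ge1$.

1. Some FAS (1) with these dimensions has a compensator for some nonempty open $\Theta$ if and only if $p\ge2q+1$ and $r\ge q$.
2. Some such FAS has a compensator for $\Theta_*$ if and only if $p\ge2q+1$ and $r\ge q+1$.

*Proof.* If $p=q$, Case 1 of Theorem 3 applies. If $q<p\le2q$, then (R1) fails at $V=\mathbb R^p$. If $p>q>r$, it fails at every $V\supset V_0$ of dimension $q+1$. Moreover, the left side of (15) is at most $\min(p,q+r)$. This proves necessity in both parts.

For sufficiency, take all $m_i=p$. Choose $C$ so that the rows of $C\Lambda(\lambda)$ are
$$\big[\,\varphi_j\ \ \varphi_j'\ \cdots\ \varphi_j^{(r-1)}\,\big],\qquad \varphi_j(\lambda)=\lambda^j,\quad j=0,\dots,p-1.$$
If $V$ has codimension $k$, the row space of $\Pi_VC\Lambda$ is spanned by such rows for $k$ linearly independent polynomials. Independent polynomials have a nonzero Wronskian, so $\rho(V)=\min(k,r)$. Thus
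$$\dim V+\rho(V)=\min(p,\ \dim V+r).$$
For $p\ge2q+1$ and $r\ge q+1$, this gives (15).

For $p\ge2q+1$ and $r=q$, it gives (R1). The top $r\times r$ block of $C\Lambda(\lambda)$ is triangular with a constant nonzero diagonal. So, for each $\lambda\in\mathbb C$, the complex matrices $D_2$ with
$$\operatorname{rank}[C\Lambda(\lambda)\ \ D_2]<r+q$$
form a variety of codimension $p-r-q+1\ge2$. The union of these varieties over $\lambda$ is a constructible set of positive codimension, and it lies in an algebraic hypersurface. The real signatures outside this hypersurface form an open dense set on which (R2) holds.

In both cases, Theorem 2 completes the proof. ∎

### 4.2 A third-order servo

Consider
$$\dddot x=cX+\phi(x)+u+D_1d,\qquad y=X+D_2d,$$
with $X=[x\ \ \dot x\ \ \ddot x]^{\mathrm T}$ and a scalar fault. Every proper subspace $V\subset\mathbb R^3$ has $\rho(V)=1$, so (R1) holds. Condition (R2) says that $D_2$ is not parallel to $[1\ \ \lambda\ \ \lambda^2]^{\mathrm T}$ for any $\lambda\ge0$. Removing these directions and their limit $[0\ \ 0\ \ 1]^{\mathrm T}$ leaves an open set $\Theta$ of full measure.

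- For $\phi(x)=\arctan x$, Theorem 4 gives one controller that compensates every fault for every signature in $\Theta$.
- For $\phi(x)=\sin x$ or $\phi=0$, no open set of signatures can be compensated.
- If one sensor is removed, no open set can be compensated for any globally Lipschitz $\phi$.

### 4.3 The Ball and Beam model

In the Ball and Beam model of [1], $f$ does not depend on the position $x$, and $y_1=x+0.1d$. Let $d$ be constant. Changing the coefficient $0.1$ to $0.1+\varepsilon$ and the position to $x-\varepsilon d$ leaves $u$ and $y$ unchanged. For any controller, one of the two plants therefore has $\limsup_{t\to\infty}|x(t)|\ge|\varepsilon d|/2$, provided the motion exists for all time. This is the mechanism of Theorem 3(a).

## 5 Conclusion

For the noise-free FAS (1) with a generic analytic nonlinearity, Condition (R) determines exactly which open sets of fault signatures can be compensated. Linear plants tolerate no such set. Suitable nonlinear plants with $2q+1$ sensors and $q+1$ inputs tolerate all signatures, because the nonlinearity cancelled by the controller also separates the competing explanations of the data. Recursive implementations, error bounds under noise, and time-varying signatures remain open.
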